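# Classifying the Approximability of Quadratic Optimization over Hereditary Classes of Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a quadratic function admits a polynomial-time approximation scheme (PTAS) over the simplex, only a constant-factor approximation over the cube, and neither over general polytopes, unless P = NP. We determine which case occurs for every hereditary class of linear constraint systems. Such a class allows arbitrary right-hand sides and is closed under deleting an inequality, turning an inequality into an equation, rescaling, and taking limits. Unless P = NP, a PTAS exists if and only if the class omits some cube, and this happens if and only if its polytopes have polynomially many vertices. Under the exponential time hypothesis, a constant-factor approximation exists if and only if the class omits some product of simplices and some hypersimplex. We also identify the classes that can be solved exactly in polynomial time. The proofs rest on a structure theorem that holds for every real constraint matrix.

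**Key words:** Approximation algorithms; Nonconvex quadratic optimization; Standard quadratic optimization; Semidefinite programming; Excluded minors; Polytopes

## 1. Introduction

We consider the problem

$$p^*:=\min\{q(x): x\in P(L,b)\},\qquad P(L,b):=(b+L)\cap\mathbb R^n_+, \tag{1}$$

where $q$ is an arbitrary quadratic polynomial, $L$ is a linear subspace of $\mathbb R^n$, and $P(L,b)$ is nonempty and bounded. The system $Bx=Bb$, $x\geq0$ corresponds to $L=\ker B$. The system $Az\le b$, written in its slack variables, corresponds to $L=\operatorname{range}A$. Thus $L$ records the left-hand side of the constraints.

Let $\bar p$ be the maximum of $q$ on the feasible set. A feasible point $x$ is a *$\mu$-approximation* if

$$q(x)-p^*\le\mu(\bar p-p^*).$$

A PTAS computes such a point in polynomial time for each fixed $\mu>0$. A *constant-factor approximation* does so for some fixed $\mu<1$.

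Bomze and de Klerk [8] found a PTAS for the simplex, in contrast with the hardness of the general problem [4]. As an intuitive reason, they pointed to the small relative volume of the simplex. Volume alone cannot be the criterion, since the product of a simplex and a cube also has small relative volume and is as hard as the cube.

We ask which constraint systems admit a PTAS, and answer this question for all hereditary classes. We show that, unless P = NP, whenever such a class has a PTAS, one is obtained by listing the vertices and applying the scheme of [8]. We also find all hereditary classes with a constant-factor approximation.

### 1.1. PRELIMINARIES; MINORS AND CIRCUITS

Put $E=\{1,\dots,n\}$. For $J\subseteq E$ let

$$L_J:=\{h\in L:h_j=0\text{ for all }j\in J\},\qquad\text{so that }L_J^\perp=L^\perp+\mathbb R^J.$$

Write $L|_U$ for the projection of $L$ to the coordinates in $U$. A *minor* of $L$ is a subspace $L_J|_U$ with $J\cap U=\emptyset$. We say that the coordinates in $J$ are *fixed* and those outside $J\cup U$ are *released*. Fixing turns an inequality into an equation, and releasing deletes it. If $L=\ker B$, fixing a coordinate deletes a column of $B$.

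We use the following terms.

- An *elementary vector* of $L$ is a nonzero vector of $L$ with inclusion-minimal support. It is *mixed* if it has entries of both signs.
- A *circuit* of $L$ is an elementary vector of $L^\perp$. Its *size* is the cardinality of its support.
- A *basis* of $L$ is a set $I\subseteq E$ such that $L$ projects bijectively onto $\mathbb R^I$. For each $j\notin I$ there is then a unique circuit $y^j$ supported in $I\cup\{j\}$ with $y^j_j=1$.

We recall some standard facts [22, 24]. The supports of the circuits are the circuits of a matroid on $E$. Passing to $L_J$ contracts $J$ and retains its elements as circuits of size one. Every other circuit of $L_J$ avoids $J$ and is a restriction of a circuit of $L$. The space $L$ is the direct sum of its projections to the connected components of the matroid. Every nonnegative vector of $L^\perp$ is a sum of nonnegative circuits.

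### 1.2. HEREDITARY CLASSES AND THEIR CLASSIFICATION

DEFINITION 1.1. A class $\mathcal L$ of subspaces is *hereditary* if it is closed under taking minors, permuting coordinates, multiplying coordinates by positive numbers, and taking limits (of orthogonal projectors, for fixed $n$). We write $\mathrm{QP}(\mathcal L)$ for problem (1) with rational data, where $L\in\mathcal L$ and $b$ and $q$ are arbitrary.

The systems with at most $m$ equations form a hereditary class, and so do the systems of dimension at most $m$. Every family of systems generates a smallest hereditary class.

Let $B_{s,k}$ be the block diagonal $k\times k(s+1)$ matrix in which each block is a row of $s+1$ ones. Define

$$\Pi(s,k):=\ker B_{s,k},\qquad H(m):=\Big\{(z,-z):z\in\mathbb R^m,\ \sum_i z_i=0\Big\}.$$

We name these subspaces after the polytopes they describe. Thus $\Pi(s,k)$ is a *product of simplices* ($k$ factors of dimension $s$), $\Pi(s,1)$ is a *simplex*, and $\Pi(1,k)$ is a *cube*. The *hypersimplex* $H(m)$ describes the sets $\{z\in[0,1]^m:\sum_i z_i=\ell\}$.

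THEOREM 1.1. *Let $\mathcal L$ be a hereditary class.*

*(i) If $\mathcal L$ omits some cube and some simplex, then $\mathrm{QP}(\mathcal L)$ can be solved exactly in polynomial time. Otherwise it is NP-hard.*

*(ii) If $\mathcal L$ omits some cube, then its polytopes have $n^{O(1)}$ vertices and $\mathrm{QP}(\mathcal L)$ has a PTAS. Otherwise there is no polynomial-time $\mu$-approximation for any $\mu<1/17$, unless P = NP.*

*(iii) If $\mathcal L$ omits some product $\Pi(s,k)$ and some hypersimplex, then $\mathrm{QP}(\mathcal L)$ has a polynomial-time $(1-\gamma s^{-4})$-approximation, where $\gamma>0$ is an absolute constant. If $\mathcal L$ contains all products of simplices, there is no constant-factor approximation unless P = NP. If it contains all hypersimplices, there is none unless the exponential time hypothesis (ETH) fails.*

All algorithms are deterministic. The exponents in the running times and in the vertex bound depend on $\mathcal L$.

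Since the cube $\Pi(1,k)$ has $2k$ coordinates and $2^k$ vertices, part (ii) has the following consequence.

COROLLARY 1.1. *Assume P ≠ NP. A hereditary class admits a PTAS if and only if the number of vertices of its polytopes is bounded by a polynomial in $n$.*

The hardness of the listed obstructions follows from known results. Our contribution is to prove that there are no other obstructions.

## 2. The structure of constraint systems

The results of this section concern a single subspace $L$ and need no closure assumption. Rationality is needed only for statements about running time.

### 2.1. EXCLUDING A PRODUCT OF SIMPLICES

Fix integers $s,k\ge1$ and a number $0<\delta<1/2$.

DEFINITION 2.1. A subspace is a *$\delta$-copy* of $\Pi(s,k)$ if, after permuting and positively rescaling its coordinates, it is the kernel of a matrix that differs entrywise from $B_{s,k}$ by at most $\delta$. A circuit is *$s$-light* if it has at most $s$ positive and at most $s$ negative entries.

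The kernel of a matrix of full row rank depends continuously on the matrix. Hence a hereditary class that omits $\Pi(s,k)$ omits all its $\delta$-copies for some $\delta>0$.

We produce $\delta$-copies in two ways. The first separates scales, as in the construction of deformed products [2].

LEMMA 2.1. *Let $C_1,\dots,C_k\subseteq E$ be disjoint, and put $C_{<i}=C_1\cup\dots\cup C_{i-1}$. Suppose that each $C_i$ is the support of a circuit $y^i$ of $L_{C_{<i}}$ with at least $s+1$ positive entries. Then, for every $\delta>0$, some minor of $L$ is a $\delta$-copy of $\Pi(s,k)$.*

*Proof.* Put $C=\bigcup_iC_i$. Since $y^i$ is a circuit, $L_{C_{<i}}|_{C_i}$ has dimension $|C_i|-1$. Summing over $i$ gives $\dim L|_C=|C|-k$.

Choose $\tilde y^i\in L^\perp$ that agrees with $y^i$ outside $C_{<i}$. These $k$ vectors are independent and supported in $C$. So $L|_C$ is the kernel of the matrix that has them as rows.

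Select $s+1$ positive coordinates $T_i\subseteq C_i$ of $y^i$, and fix the other coordinates of $C$. The resulting minor is the kernel of a block lower triangular matrix whose diagonal blocks are positive rows. Rescale the columns so that these blocks consist of ones. Now multiply row $i$ by $\tau^i$ and the columns in $T_j$ by $\tau^{-j}$. Block $(i,j)$ is multiplied by $\tau^{i-j}$, so the matrix tends to $B_{s,k}$ as $\tau\downarrow0$. □

The second way applies when all circuits are long. It uses an approximate form of Forster's normalization [12].

LEMMA 2.2. *There is a number $t_0=t_0(s,k,\delta)$ with the following property. Let $B$ be a matrix with $k$ rows such that $u^\top B$ has more than $t_0$ nonzero entries for every $u\neq0$. Then the kernel of some column submatrix of $B$ is a $\delta$-copy of $\Pi(s,k)$.*

*Proof.* Partition the unit sphere of $\mathbb R^k$ into $M\geq2$ cells of diameter at most $\delta/\sqrt{8k}$. Put $N=8sM\geq16$ and $t_0=Nk$.

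After the removal of at most $t_0$ columns, the remaining columns still span $\mathbb R^k$. We can therefore select $N$ disjoint sets of $k$ independent columns. Denote these columns by $\beta_1,\dots,\beta_{Nk}$.

By Hadamard's inequality, the function $T\mapsto\sum_j\ln\|T\beta_j\|$ is bounded below on the matrices with $\det T=1$. Choose $T$ whose value is within $1$ of the infimum, and replace $\beta_j$ by $T\beta_j/\|T\beta_j\|$. This changes kernels only by positive rescaling.

For a unit vector $u$, the matrix $S=3^{-1/k}(I+2uu^\top)$ has determinant one. Therefore

$$-1\le\sum_j\ln\|S\beta_j\|=-N\ln3+\frac12\sum_j\ln\big(1+8(u^\top\beta_j)^2\big).$$

Since $\ln(1+x)\le x$ and $N\ge16$, this gives $\sum_j(u^\top\beta_j)^2\ge N/4$.

Discard the columns in cells that contain at most $s$ columns. At most $sM=N/8$ columns are lost. So for every unit vector $u$, some remaining column satisfies

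$$|u^\top\beta_j|\ge1/\sqrt{8k}. \tag{2}$$

Among the remaining columns choose a $k\times k$ matrix $A$ with $|\det A|$ maximal. It is nonsingular by (2). Cramer's rule gives $\|A^{-1}\beta_j\|_\infty\le1$ for all remaining columns. By (2), every row of $A^{-1}$ then has Euclidean norm at most $\sqrt{8k}$.

For each $i$, take $s+1$ columns from the cell of the $i$th column of $A$. The matrix $A^{-1}$ maps them to vectors that are entrywise within $\delta$ of the $i$th unit vector. These $k$ groups are disjoint because $\delta<1/2$, and they form the required submatrix. □

We can now show that a system without such copies is a bounded-rank modification of a system whose circuits are all light.

THEOREM 2.1. *Put $t=\max\{t_0,4s^2\}$. Suppose that no minor of $L$ is a $\delta$-copy of $\Pi(s,k)$. Then there are a set $J$ with $|J|<kt$ and a subspace $W\subseteq\mathbb R^n$ such that*

$$L_J\subseteq W=W_J,\qquad\dim W-\dim L_J<k, \tag{3}$$

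*and every circuit of $W$ is $s$-light. For fixed $s,k,\delta$, both $J$ and $W$ can be computed in polynomial time.*

*Proof.* Start with $J=\emptyset$. As long as $L_J$ has a circuit of size at most $t$ that is not light, add its support to $J$. Such a circuit avoids $J$, and it or its negative has at least $s+1$ positive entries. By Lemma 2.1 the process stops after fewer than $k$ steps.

Let $Y$ be the span of the light circuits of $L_J$, and put $W=Y^\perp$. Then $L_J\subseteq W$. Also $W=W_J$, because the unit vectors indexed by $J$ are light circuits of $L_J$. The construction inspects only sets of size at most $t$, so it takes polynomial time.

Let $I$ be *any* maximal subset of $E$ that contains the support of no light circuit of $L_J$. Every circuit of $L_J$ of size at most $t$ is light. Hence

$$\text{every nonzero vector of }L_J^\perp\text{ supported in }I\text{ has more than }t\text{ nonzero entries.} \tag{4}$$

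For $j\notin I$, maximality gives a light circuit $y^j$ supported in $I\cup\{j\}$ with $y^j_j=1$. If $y$ is any light circuit, then $y-\sum_{j\notin I}y_jy^j$ is supported in $I$ and has at most $4s^2$ nonzero entries. It vanishes by (4). Thus the vectors $y^j$ span $Y$, and

$$L_J^\perp=Y\oplus(L_J^\perp\cap\mathbb R^I). \tag{5}$$

Suppose that the second summand has dimension at least $k$. Removing one element from $I$ lowers this dimension by at most one. So there is $I'\subseteq I$ with $\dim(L_J^\perp\cap\mathbb R^{I'})=k$. As $I'\cap J=\emptyset$, the space $L_J|_{I'}$ is a minor of $L$. By (4) it is the kernel of a matrix that satisfies the hypothesis of Lemma 2.2. This yields a $\delta$-copy, a contradiction. Hence (3) holds.

Finally, let $y$ be a circuit of $W$, with support $C$, and let $j\in C$. By minimality, $C\setminus\{j\}$ supports no light circuit of $L_J$. We may therefore choose $I\supseteq C\setminus\{j\}$ above. By (5), no nonzero vector of $Y$ is supported in $I$. It follows that $j\notin I$ and $y=y_jy^j$, so $y$ is light. □

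### 2.2. EXCLUDING A HYPERSIMPLEX

In (3), the space $L_J$ arises from $W$ by adding a few equations. Even one equation matters, since it can turn a cube into a hypersimplex. To control this we use a result of Seymour.

LEMMA 2.3 (Seymour; see [11]). *Let $C$ be a largest circuit of a connected matroid $M$ with at least two elements. Then every circuit of the contraction $M/C$ has fewer than $|C|$ elements.*

THEOREM 2.2. *Suppose that (3) holds and that all circuits of $W$ have size at most $c$. Suppose also that no minor of $L$ equals $H(m)$ up to permutation and positive rescaling. Then there is a set $J'\supseteq J$ with $|J'|\le|J|+c^2km$ such that*

$$\text{every mixed elementary vector of }W\text{ that vanishes on }J'\text{ lies in }L. \tag{6}$$

*Proof.* Call an elementary vector of $W$ *bad* if it is mixed and does not lie in $L$. Let $K\supseteq J$. The elementary vectors of $W_K$ are the elementary vectors of $W$ that vanish on $K$. Each is supported in one component of the matroid of $W_K$. Call a component *active* if it supports a bad vector of $W_K$.

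We first show that there are fewer than $km$ active components. Otherwise choose bad vectors $g^1,\dots,g^{km}$ in distinct components. Their images $\bar g^l$ in $W/L_J$ are nonzero. Choose a maximal independent subfamily $(\bar g^l)_{l\in R}$. Then $|R|<k$ by (3).

Some coordinate functional $f$ of this subfamily, say the one belonging to $l_0\in R$, is nonzero on at least $m$ of the images. Let $S$ consist of $m$ such indices. It is disjoint from $R'=R\setminus\{l_0\}$. Multiplying the $g^l$ by nonzero scalars, we may assume $f(\bar g^l)=1$ for $l\in S$.

Fix all coordinates outside the supports of the $g^l$ with $l\in S\cup R'$. A remaining vector of $L$ lies in $W_K$, and so splits along the components. Since the $g^l$ are elementary, the remaining vectors are exactly

$$\sum_{l\in S\cup R'}z_lg^l\qquad\text{with}\qquad\sum_{l\in S\cup R'}z_l\bar g^l=0.$$

The images indexed by $R'$ span $\ker f$. Hence a vector $(z_l)_{l\in S}$ occurs here if and only if $\sum_{l\in S}z_l=0$. Keep one positive and one negative coordinate of each $g^l$ with $l\in S$, and release the rest. This minor is $H(m)$ up to permutation and rescaling, a contradiction.

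Now start with $K=J$. In each round, add to $K$ the support of a largest circuit from each active component. A round adds fewer than $ckm$ elements. Every new active component lies in an old one. By Lemma 2.3, the largest circuit size in active components therefore drops in every round.

An active component supports a mixed vector. It thus has at least two elements and contains a circuit of size at least two. After at most $c-1$ rounds no active component remains, and we take $J'=K$. □

### 2.3. DECOMPOSITION OF THE FEASIBLE SET

THEOREM 2.3. *Fix $c,k,\kappa$. Suppose that (3) holds, that all circuits of $W$ have size at most $c$, and that (6) holds for some $J'\supseteq J$ with $|J'|\le\kappa$. Let $P=P(L,b)$ be nonempty and bounded.*

*Then there is a list of $n^{O(1)}$ polytopes contained in $P$ such that $P$ is the convex hull of those members that have the form $P(W_{K'},b')$ for some $K'$ and $b'$. The list can be computed in polynomial time from $L,b,J,W$, without knowledge of $J'$.*

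*Proof.* We construct the list, identify members of the stated form, and show that these generate $P$.

*Construction.* Do the following for each $K\supseteq J$ with $|K|\le\kappa+k$. Choose an affine subspace $\mathcal A\subseteq b+L$ such that each point of $b+L$ is uniquely of the form $a+h$ with $a\in\mathcal A$ and $h\in L_K$. The map $a\mapsto a|_K$ is injective on $\mathcal A$, so $\dim\mathcal A\le\kappa+k$. For $a\in\mathcal A$ put

$$F(a)=P(L_K,a),\qquad R(a)=P(W_K,a).$$

Then $F(a)\subseteq P$ and $F(a)\subseteq R(a)$. The polyhedron $R(a)$ may be unbounded.

For a basis $I$ of $W_K$, let $x^I(a)$ be the unique point of $a+W_K$ that vanishes on $I$. It is an affine function of $a$. Its coordinate $j\notin I$ equals $(y^j)^\top a$, where $y^j$ is the corresponding circuit of $W_K$. The vertices of $R(a)$ are exactly the nonnegative points $x^I(a)$.

Up to scalars, $W_K$ has at most $n^c$ circuits $y$. The signs of the functions $y^\top a$ partition $\mathcal A$ into $n^{O(1)}$ relatively open cells. On each cell $\sigma$, the set of bases with $x^I(a)\ge0$ is constant, and these bases remain feasible on the closure $\bar\sigma$. For each cell that has a feasible basis, choose one, say $I_\sigma$, and put

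$$X_\sigma=\{a\in\bar\sigma:x^{I_\sigma}(a)\in a+L_K\}.$$

For $a\in X_\sigma$, the point $x^{I_\sigma}(a)$ lies in $P$ and agrees with $a$ on $K$. So $X_\sigma$ is a bounded polyhedron. Add $F(a)$ to the list for every vertex $a$ of $X_\sigma$.

The cells and vertices lie in spaces of bounded dimension, so there are polynomially many and they can be enumerated in polynomial time. The bases $I_\sigma$ are found by linear programming.

*Members of the stated form.* Suppose that $K\supseteq J'$. The direction of a bounded edge of $R(a)$ is a mixed elementary vector of $W_K$, so it lies in $L_K$ by (6). Any two vertices of a pointed polyhedron are joined by a path of bounded edges. Therefore

$$\text{if one vertex of }R(a)\text{ lies in }a+L_K,\text{ then all of them do.} \tag{7}$$

Let $a\in X_\sigma$. Every point of $R(a)$ has the form $v+r$, where $v$ is a convex combination of vertices and $r\ge0$ is a recession direction. By (7), $v\in F(a)$. Since $P$ is bounded, $L$ contains no nonzero nonnegative vector. Thus $v+r\in F(a)$ if and only if $r=0$.

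If the midpoint of two such points $v+r$ and $v'+r'$ lies in $F(a)$, then $r+r'=0$, and so $r=r'=0$. Hence $F(a)$ is a face of $R(a)$. A face is obtained by setting coordinates to zero, so it has the form $P(W_{K'},b')$.

*These members generate $P$.* Let $x$ be a vertex of $P$. The vectors of $W$ supported in the support of $x$ form a subspace that meets $L_J$ only in $0$. By (3) its dimension is less than $k$. Add fewer than $k$ coordinates to $J'$ to obtain a set $K$ on which no nonzero vector of this subspace vanishes. Then $x$ is a vertex of $P(W_K,x)$.

Write $x\in a_0+L_K$ with $a_0\in\mathcal A$, and let $\sigma$ be the cell of $a_0$. We have $P(W_K,x)=R(a_0)$, so $x=x^I(a_0)$ for a basis $I$ that is feasible on $\bar\sigma$. By (7), $a_0\in X_\sigma$. Write $a_0=\sum_i\lambda_ia_i$ as a convex combination of vertices of $X_\sigma$. Then

$$x=\sum_i\lambda_i\,x^I(a_i).$$

Each $x^I(a_i)$ is a vertex of $R(a_i)$, and it lies in $F(a_i)$ by (7). □

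## 3. Approximation results

We now prove Theorem 1.1. The positive statements are Theorems 3.1–3.3, and the negative statements are proved in Section 3.3.

### 3.1. EXACT SOLUTIONS AND GRID-BASED APPROXIMATIONS

THEOREM 3.1. *If a hereditary class $\mathcal L$ omits $\Pi(s,1)$ and $\Pi(1,k)$, then $\mathrm{QP}(\mathcal L)$ can be solved in polynomial time.*

*Proof.* Let $L\in\mathcal L$ and let $P(L,b)$ be nonempty and bounded. By Lemma 2.1, applied with one circuit, all circuits of $L$ are $s$-light. So the circuits of every $L_J$ have size at most $2s$.

The space $L_J$ contains no nonzero nonnegative vector, so $L_J^\perp$ contains a strictly positive vector. This vector is a sum of nonnegative circuits. If $L_J\neq0$, one of them has at least two positive entries.

Start with $J=\emptyset$ and keep adding the support of such a circuit to $J$. By Lemma 2.1 we reach $L_J=0$ in fewer than $k$ steps. Hence $\dim L\le|J|<2sk$.

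Take a minimizer lying in a face of least possible dimension. It is the unique stationary point of $q$ on the affine hull of that face. Otherwise $q$ would be constant on a line through it, and that line would lead to a smaller face. It therefore suffices to solve one linear system for each set of at most $\dim L$ vanishing coordinates. □

THEOREM 3.2. *If a hereditary class $\mathcal L$ omits some cube, then its polytopes have $n^{O(1)}$ vertices and $\mathrm{QP}(\mathcal L)$ has a PTAS.*

*Proof.* Choose $k$ and $\delta$ such that $\mathcal L$ contains no $\delta$-copy of $\Pi(1,k)$. Apply Theorem 2.1 with $s=1$. The space $W$ is then defined by equations of the forms $h_j=0$ and $h_i=\lambda h_j$ with $\lambda>0$. It is spanned by nonnegative vectors with disjoint supports, and has no mixed elementary vector.

Thus (6) holds with $J'=J$. In the proof of Theorem 2.3, every member of the list is then a bounded face of some $R(a)$. It has no edges, so it is a point. We obtain $P=\operatorname{conv}\{v_1,\dots,v_N\}$ with $N=n^{O(1)}$, in polynomial time.

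On the standard simplex of $\mathbb R^N$, the function $\lambda\mapsto q(\sum_i\lambda_iv_i)$ agrees with a quadratic form, and its range is $[p^*,\bar p]$. By [8, Theorem 3.2], its minimum over the points with $(r+2)\lambda\in\mathbb Z^N$ is at most $p^*+(\bar p-p^*)/(r+2)$. There are at most $N^{r+2}$ such points. □

The vertex count used only the absence of $\delta$-copies. The cube is a simple polytope, so its combinatorial type is stable under small perturbations of the constraints. This gives a statement without any closure assumption.

COROLLARY 3.1. *For each $k$ there is $f(k)$ such that every subspace $L\subseteq\mathbb R^n$, $n\ge2$, has at least one of the following properties. Some minor of $L$ with $2k$ coordinates describes a combinatorial $k$-cube, or every polytope $P(L,b)$ has at most $n^{f(k)}$ vertices.*

### 3.2. SDP-BASED APPROXIMATIONS

A polytope with short circuits is close to a parallelepiped, however badly its constraints are conditioned.

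LEMMA 3.1. *Let $F=P(D,b)$ be a nonempty polytope with $D=\operatorname{span}(F-F)$ and $d=\dim D$. Suppose that all circuits of $D$ have size at most $c$. Then one can compute in polynomial time a point $z$ and a matrix $G$ with*

$$z+G[-1,1]^d\subseteq F\subseteq z+2c^2G[-1,1]^d. \tag{8}$$

*Proof.* Omit the coordinates that vanish on $F$, and rescale the others so that $\max_Fx_j=1$.

Let $y$ be a nonnegative circuit. Since $y^\top x=y^\top b$ on $F$, we have

$$y^\top b\ge\max_jy_j\ge\frac1c\sum_jy_j.$$

By summation, the outer inequality holds for every nonnegative $y\in D^\perp$. Farkas' lemma gives a point $z\in F$ with $z_j\ge1/c$ for all $j$, and linear programming finds it.

Next choose a basis $I$ of $D$ whose circuits $y^j$ have all entries of absolute value at most $2$. As in [17], one is found by pivoting on a larger entry as long as one exists. Each pivot more than doubles the absolute determinant of the rows indexed by $I$ in a fixed generator matrix of $D$. So there are polynomially many pivots.

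Let $Z=\{h\in D:|h_i|\le1\text{ for }i\in I\}$. Then $F\subseteq z+Z$. Every $h\in Z$ has $\|h\|_\infty\le2c$, so $z+Z/(2c^2)\subseteq F$. Choose $G$ with $G[-1,1]^d=Z/(2c^2)$. □

We use the following result of Alon and Naor [1], which is based on semidefinite programming. There are an absolute constant $\alpha>0$ and a deterministic polynomial-time algorithm which, given a matrix $M$, finds sign vectors $\xi,\eta$ with

$$\xi^\top M\eta\ge\alpha\|M\|,\qquad\|M\|:=\max\{u^\top Mv:\|u\|_\infty,\|v\|_\infty\le1\}.$$

THEOREM 3.3. *If a hereditary class $\mathcal L$ omits $\Pi(s,k)$ and $H(m)$, then $\mathrm{QP}(\mathcal L)$ has a polynomial-time $\mu$-approximation with $\mu=1-\alpha/(384s^4)$.*

*Proof.* Apply Theorems 2.1–2.3 with $c=2s$. The direction space of a member $P(W_{K'},b')$ of the list arises from $W$ by setting coordinates to zero. Hence Lemma 3.1 applies to it.

Run the procedure of that lemma on every member. Discard a member if no point $z$ is found or if the first inclusion in (8) fails. With $C=8s^2$, we obtain polynomially many pairs $(z_i,G_i)$ such that

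$$z_i+G_i[-1,1]^{d_i}\subseteq P\subseteq\operatorname{conv}\bigcup_j\big(z_j+CG_j[-1,1]^{d_j}\big). \tag{9}$$

Subtract a constant from $q$ so that $q(z_1)=0$, and put $\Lambda=\max_P|q|\ge(\bar p-p^*)/2$. Write $\hat x=(1,x)$ and $q(x)=\hat x^\top Q\hat x$ with $Q$ symmetric. Define

$$A_i=\begin{pmatrix}1&0\\z_i&G_i\end{pmatrix},\qquad M_{ij}=A_i^\top QA_j.$$

The second inclusion in (9) and bilinearity give $\Lambda\le C^2\max_{i,j}\|M_{ij}\|$.

Apply the algorithm of [1] to every $M_{ij}$, and keep the best result. After negating $\xi$ or $\eta$ if necessary, both have first entry $1$. By the first inclusion in (9), we obtain points $x,y\in P$ with $|\hat x^\top Q\hat y|\ge\alpha\Lambda/C^2$. Now

$$\hat x^\top Q\hat y=2q\Big(\frac{x+y}2\Big)-\frac12q(x)-\frac12q(y).$$

So one of the three points on the right, say $w$, satisfies

$$|q(w)-q(z_1)|\ge\frac{\alpha\Lambda}{3C^2}\ge\frac{\alpha}{6C^2}(\bar p-p^*).$$

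The better of $w$ and $z_1$ has value at most $\bar p-\alpha(\bar p-p^*)/(6C^2)$. Since $6C^2=384s^4$, it is the required approximation. □

### 3.3. HARDNESS OF THE OBSTRUCTIONS

The reductions below are standard. In the last three we minimize $q=-g$, where $g\ge0$ on the feasible set. Then $\bar p\le0$, so a $\mu$-approximation $x$ satisfies $g(x)\ge(1-\mu)\max g$.

*Simplices.* If $A$ is the adjacency matrix of a graph, the minimum of $x^\top(A+I)x$ on the simplex is the reciprocal of its stability number [19]. So exact optimization is NP-hard.

*Cubes.* The maximum of $g=\sum_{ij\text{ edge}}(z_i+z_j-2z_iz_j)$ on the unit cube is the size of a maximum cut. Approximating it within any factor larger than $16/17$ is NP-hard [15]. This completes parts (i) and (ii) of Theorem 1.1.

*Products of simplices.* For every $\epsilon>0$ there is an alphabet for which it is NP-hard to distinguish satisfiable label cover instances from those in which at most a fraction $\epsilon$ of the constraints can be satisfied [3, 23]. As in [4], assign to each vertex a probability vector over the labels. Let $g$ be the expected fraction of satisfied constraints when labels are drawn independently. This is a quadratic function on a product of simplices, and its maximum is the value of the instance. Taking $\epsilon<1-\mu$ rules out every $\mu<1$, unless P = NP.

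*Hypersimplices.* For a graph on $m$ vertices and an integer $\ell$, maximize

$$g=\sum_{ij\text{ edge}}z_iz_j+\sum_iz_i^2\qquad\text{over}\qquad\Big\{z\in[0,1]^m:\sum_iz_i=\ell\Big\}.$$

This function is strictly convex along every difference of two unit vectors, so its maximizers are integral. Hence $\max g-\ell$ is the largest number of edges spanned by $\ell$ vertices.

Under ETH, for no fixed $\epsilon>0$ can one distinguish in polynomial time between graphs with an $\ell$-clique and graphs in which every $\ell$ vertices span at most $\epsilon\binom\ell2$ edges [18]. A $\mu$-approximation with $\mu<1$ would do so for $\epsilon=(1-\mu)/2$ and all large $\ell$. Bounded $\ell$ can be handled by enumeration. This completes the proof of Theorem 1.1. □

## 4. Comparison with known approximation results

For the simplex, Nesterov [21] obtained a constant factor, and Bomze and de Klerk [8] a PTAS. De Klerk, Laurent and Parrilo [9] extended the PTAS to polynomials of fixed degree. It is well known that these results pass to polytopes given by a short list of vertices. Corollary 1.1 is the converse for hereditary classes.

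Constant factors for boxes are due to Nesterov [20] and Ye [26]; see also [1]. Theorem 3.3 extends them to all hereditary classes for which, under ETH, a constant factor is possible.

Another line of work restricts the objective, for instance its number of negative eigenvalues [25, 10]. We place no restriction on $q$. Bernasconi et al. [5] study additive approximation in quasi-polynomial time. Bhattiprolu, Lee and Naor [7] relate constant-factor quadratic maximization over symmetric convex bodies to the geometry of the associated norm; see [6] for recent progress. Their criteria concern sequences of individual bodies, whereas ours concern constraint matrices with arbitrary right-hand sides.

Theorem 1.1 is modelled on the classifications of constraint satisfaction problems in [16, 14]. Describing a minor-closed class by bounded-rank modifications of a simpler class is an idea from matroid structure theory; see, e.g., [13]. Here the underlying matroid is not enough, since the signs and magnitudes of the coefficients also matter. We are not aware of an earlier classification of this kind for problem (1).

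## 5. Examples

EXAMPLE 5.1. Fix $p$, and consider a polytope defined by

$$v\in[0,1]^p,\qquad z_i\ge a_{il}+\theta_{il}^\top v\quad\text{for all }i,l,$$

together with $p$ further linear constraints on $(v,z)$. Both the dimension and the codimension of its slack space $L$ can be arbitrarily large.

Let $J$ consist of the slacks of the bounds on $v$ and of the further constraints. Let $W$ be spanned by the indicator vectors of the groups of slacks with a common index $i$. Then (3) holds with $k=p+1$, and all circuits of $W$ are $1$-light. The proof of Theorem 3.2 gives a PTAS.

EXAMPLE 5.2. Consider the system

$$-w_i\le z_{ij}\le w_i\quad\text{for all }i,j,\qquad\sum_iw_i=1.$$

It has large cubes as faces. Let $W$ be the slack space without the last equation. Its circuits have two positive and two negative entries. Its mixed elementary vectors change a single $z_{ij}$, and therefore lie in $L$. The proof of Theorem 3.3 gives a constant-factor approximation.

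If upper bounds on the $w_i$ are added, each index $i$ supplies a bad vector as in the proof of Theorem 2.2. The hereditary class generated by these systems then contains all hypersimplices.

EXAMPLE 5.3. The discrete moment problem has constraints $\sum_jx_j\tau_j^i=m_i$ for $0\le i<k$, with distinct nodes $\tau_j$ and $x\ge0$. For fixed $k$ it has a PTAS. A nonzero polynomial of degree less than $k$ has fewer than $k$ roots, so Lemma 2.2 applies once there are enough nodes. Suppose that a hereditary class contains, for every $k$, such systems with arbitrarily many nodes. Then it contains all products of simplices, whichever nodes are used.

## 6. Conclusions

Assuming ETH, every hereditary class falls into one of four cases: it is solvable in polynomial time; it is NP-hard but has a PTAS; it has a constant-factor approximation but no PTAS; or it has no constant-factor approximation. Simplices, cubes, products of simplices and hypersimplices mark the boundaries. Grid search on a simplex gives every PTAS that exists, and semidefinite programming on cubes gives a constant factor whenever one exists.

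The classification concerns classes of constraint systems, and does not decide the complexity of an individual family of polytopes. Closure under limits is used to pass from $\delta$-copies to exact obstructions. The exponents we obtain are large, because $t_0$ grows exponentially with $k$. We do not know whether $f(k)$ in Corollary 3.1 can be taken to be a polynomial.
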